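# A Fourth-Power Threshold for Recovering Tree Structured Markov Random Fields under Heavy Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parts of a tree-structured Markov random field can be learned when its nodes pass through $k$-ary symmetric channels so noisy that the samples cannot reveal the dependence between any two nodes. The error probabilities are unknown, unequal and at most $1-\rho$. We consider symmetric graphical models on balanced trees with $n$ nodes, branching $b$ and edge parameters at least $\alpha=b^{-\eta}$. We determine, up to constant factors, how many samples are needed to recover exactly all splits of the tree with at least $m$ nodes on each side. If $b\alpha^4<1$, the answer is $\rho^{-4}\log n$ for every $m$. If $b\alpha^4>1$, it is
$$\max\{\rho^{-4}m^{-(1-4\eta)},\ \rho^{-2/(1-2\eta)}\}\log n .$$
The coarse structure is then recoverable from polynomially fewer samples than any single pairwise dependence. The transition lies strictly above the Kesten–Stigum threshold $b\alpha^2=1$.

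## 1 Introduction

A Markov random field (MRF) describes the conditional independences of a random vector by a graph. When the graph is a tree, the Chow–Liu algorithm [5] learns it from pairwise statistics. Noise of unknown and unequal strength can mislead this algorithm, and it can also make a leaf indistinguishable from its parent.

Katiyar, Basu, Shah and Caramanis [10] studied this problem for the $k$-ary symmetric channel. For their *symmetric graphical models*, they showed that the tree is recoverable up to exchanges within leaf clusters. Write $\rho=1-q_{\max}$, where $q_{\max}$ bounds the error probabilities. Their algorithm uses $O(\rho^{-6(k-1)}\log n)$ samples, and their lower bound is $\Omega(\rho^{-2}\log n)$.

A natural barrier lies between these bounds. When all nodes have maximal noise, all pairwise correlations are $O(\rho^2)$. With $o(\rho^{-4})$ samples, any given pair therefore looks independent, and the usual distances and quartet tests are uninformative. We ask whether any part of the tree can be recovered below this barrier.

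Our contributions are the following.

1. **Recoverability Characterization.** The barrier can be broken when $b\alpha^4>1$ and cannot be broken when $b\alpha^4<1$. On both sides we find the sample complexity at every resolution (*Theorem 1*).
2. **Algorithm.** We search for groups of nodes that jointly act as a less noisy observation of one hidden node. We then use these groups to place every node on the correct side of every large split. The shape of the tree, the edge parameters and the error probabilities are all unknown (*Section 5*).
3. **Sample Complexity Analysis.** The matching lower bound holds even when everything except the labelling of the nodes is known. Below the threshold, even beating chance on the top splits takes $\Omega(\rho^{-4})$ samples (*Section 6*).

## 2 Related Work

Three lines of work are relevant.

**Learning Trees from Noisy Samples:** Recovery up to leaf clusters was established for Gaussian models in [11], for Ising models in [12], and for larger supports in [4, 10]. For $k=2$, Tandon, Yuan and Tan [21] give an upper bound of order $\rho^{-6}\log n$ and a lower bound of order $\rho^{-2}\log n$. These algorithms rely on accurate estimates of individual pairwise marginals.

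**Reconstruction on Trees and Phylogenetics:** On a known tree, the root state can be estimated through arbitrarily heavy noise above the Kesten–Stigum threshold, and not below it [9, 13]. Lee [14] treats growing alphabets. The same threshold governs the dependence on $n$ in two-state phylogenetic reconstruction [6, 17]. The idea of averaging correlations over subtrees is due to Roch [19]. Those methods reconstruct the tree from the bottom up, whereas in our regime the bottom is unrecoverable. The cost of long branches and deep divergences for four taxa, or four given groups, is studied in [7, 15, 18].

**Sparse Structure in Covariance Matrices:** Exhaustive search finds a group of weakly correlated variables before individual correlations are visible [1, 2]. Related gains occur in variable clustering [3]. We borrow this principle. Our groups are nested, however, and their members have signal strengths of unbounded ratio, so an approximately correct group can badly misplace a node. To our knowledge, neither the threshold $b\alpha^4=1$ for structure recovery nor the rates above it have appeared before.

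## 3 Problem Setup

Let $T^*$ be a rooted tree on $[n]$, and let $\mathbf X$ be a symmetric graphical model on it with support size $k\ge2$. This means that all marginals are uniform and each edge has conditional PMF matrix
$$P_{u|v}=\alpha_{u,v}I+(1-\alpha_{u,v})\,O/k,$$
where $O$ is the all-ones matrix. We observe $N$ independent copies of $\mathbf X'$. Independently for each $i$, the variable $X_i'$ equals $X_i$ with probability $\rho_i=1-q_i$ and is a fresh uniform symbol otherwise.

The *clade* $S_u$ consists of $u$ and its descendants.

**Assumption 1.** Every edge satisfies $0<\alpha\le\alpha_{u,v}\le\bar\alpha<1$.

**Assumption 2.** Every node satisfies $0<\rho\le\rho_i\le1$.

**Assumption 3.** There are reals $1<b\le B$ such that $|S_u|/B\le|S_c|\le|S_u|/b$ whenever $c$ is a child of $u$.

The complete $b$-ary tree satisfies Assumption 3 with $B=b+1$. Define $\eta$ by $\alpha=b^{-\eta}$, so that $b\alpha^4>1$ means $\eta<1/4$. Constants denoted by $K$ or $c$ depend only on $b,B,\alpha,\bar\alpha$, and in lower bounds also on $k$.

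**Definition 1.** For $2\le m\le n/2$, let $\mathcal C_m$ be the family of sets $S$ with $m\le|S|\le n-m$ that arise as a component of $T^*$ after one edge is deleted.

Knowing $\mathcal C_2$ is the same as knowing the tree up to exchanges within leaf clusters [10, 11]. Larger $m$ gives a coarser view of the tree. The *branches at $x$* are the components of $T^*-x$. Each branch is one side of an edge.

**Correlation Notation.** For any nodes $u,v$, let $\alpha_{u,v}$ be the product of the edge parameters on the path between them, with $\alpha_{u,u}=1$. Then
$$\alpha_{u,v}\ge\alpha_{u,x}\alpha_{x,v},\quad\text{with equality if $x$ lies on that path.}\tag{1}$$
Fix a function $f$ on the support with mean $0$, variance $1$ and $|f|\le2$, and put $Y_i=f(X_i')$. The covariance matrix of $Y$ is $\Sigma=I+C$, where $C_{ii}=0$ and $C_{ij}=\rho_i\rho_j\alpha_{i,j}$ for $i\ne j$. We write $\hat\Sigma$ for the empirical second-moment matrix and $\hat C=\hat\Sigma-I$. Finally, put $g_x(i)=\rho_i\alpha_{x,i}$.

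## 4 Recoverability Results

### 4.1 The landscape

For $\eta<1/4$, let $m_*=\rho^{-2/(1-2\eta)}$. Define
$$\Phi(m)=\begin{cases}\rho^{-4},& b\alpha^4\le1,\\[2pt] \rho^{-4}\min(m,m_*)^{-(1-4\eta)},& b\alpha^4>1.\end{cases}$$
In the second case, $\Phi(m)=m_*$ for all $m\ge m_*$.

**Theorem 1.** *Let $b\ge2$ be an integer, let $B\ge b+1$, and suppose $b\alpha^4\ne1$. Let $n\ge32$ be the size of a complete $b$-ary tree, and let $2\le m\le(n-1)/b$. The least $N$ for which $\mathcal C_m$ can be recovered with probability at least $3/4$, for every model satisfying Assumptions 1–3, is*
$$\Theta\big(\Phi(m)\log n\big).$$
*The implied constants do not depend on $n$, $m$ or $\rho$.*

This follows from Theorems 2 and 3 in Section 6.

### 4.2 Where the fourth power comes from

In a complete tree, a leaf has about $b^j$ other leaves at distance $2j$. Its squared correlations with them sum to about $\rho^4(b\alpha^4)^j$. Distant relatives therefore carry most of the information about a leaf exactly when $b\alpha^4>1$. The same count, with unsquared correlations, is familiar from the susceptibility of the Cayley tree [16].

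To exploit this, fix an integer $s\le n$. The *backbone* is the subtree $\mathcal B=\{y:|S_y|\ge s\}$. The *anchor* $a(v)$ is the backbone node nearest to $v$. Put
$$\sigma=\rho(\kappa s)^{-\eta},$$
where $\kappa=\kappa(b)$ is specified in Appendix A.

A *probe* is a vector $t\in\mathbb R^n$ with at most $s$ nonzero entries, each a power of two in $[1,2/\sigma]$. We measure its strength at a node $x$ in two ways:
$$G_t(x)=\frac1s\sum_i t_ig_x(i),\qquad F_t(x)=\Big(\frac1s\sum_i t_i^2g_x(i)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $G_t\le F_t$.

**Lemma 1.** *Suppose $b\alpha^4>1$. There is a constant $K_0\ge2$ such that:*

*(i) $g_{a(v)}(v)\ge\sigma$ for every node $v$.*

*(ii) $G_t(v)\le K_0\,\alpha_{a(v),v}\,F_t(a(v))$ for every probe $t$ and node $v$.*

*(iii) Every $y\in\mathcal B$ has an "ideal" probe $t^y$ with exactly $s$ nonzero entries, such that $1\le t^y_ig_y(i)<2$ on its support and $F_{t^y}(v)\le K_0\alpha_{y,v}$ for all $v$.*

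*Proof Idea.* The bounds in (ii) and (iii) reduce to the convergence of $\sum_j(b\alpha^4)^{-j}$. Part (ii) is what permits exact recovery: control of a probe on the backbone gives control at every leaf. The proof is in Appendix A.

### 4.3 Examples

**Top splits.** On a sufficiently deep complete tree, the splits at the root need $\Theta(\rho^{-\gamma}\log n)$ samples. Below the threshold $\gamma=4$, and above it
$$\gamma=\frac{2\log b}{\log(b\alpha^2)}\in(2,4).$$
For example, $b=64$ and $\alpha=1/2$ give $\gamma=3$.

**Between the two thresholds.** Let $b^{-1/2}<\alpha<b^{-1/4}$. On a deep tree, one noisy sample carries information about the root state, however small $\rho$ is. Nevertheless, the top splits cost as much as all of $\mathcal C_2$, up to a constant factor.

## 5 Algorithm

**Key Idea:** For each node $x$ we build a partition $\Pi_x$ of the remaining nodes, intended to be the branches at $x$. We output all parts, over all $x$, whose size lies in $[m,n-m]$. Nodes are merged by a quartet test in which two of the four nodes are replaced by probes.

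Given estimates of nonnegative numbers $u_1,\dots,u_4$, we say that $u_1u_2>u_3u_4$ is *certified at tolerance $e$* if
$$(\hat u_1-e)_+(\hat u_2-e)_+>(\hat u_3+e)(\hat u_4+e).$$
When all errors are at most $e$, a certified inequality is true.

For probes $t,t'$, define
$$h(v,t)=\frac{(Ct)_v}{s},\qquad\langle t,t'\rangle=\frac{t^\top Ct'}{s^2},\qquad[t,t']=\Big(\frac1s\sum_vt_v^2\,h(v,t')^2\Big)^{1/2}.$$
A hat means that $\hat C$ replaces $C$. We write $t|_U$ for $t$ with its entries outside $U$ set to zero.

The algorithm below is for $b\alpha^4>1$ and large even $s$. Appendix C.4 covers the remaining cases. Each stage uses its own third of the samples. The constants $K_1,K_3,c_1,c_3,R$ and the small constant $\delta$ are fixed in the appendices.

**Stage 1: Finding probes.** Call a probe $t$ *light* if
$$\|\mathrm{diag}(t)\,\hat\Sigma\,\mathrm{diag}(t)\|_{\rm op}\le K_1/\sigma^2.$$
Call a light probe *admissible* if its support $A$ has size $s$ and it passes two tests:

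- **(A1)** $\widehat{\langle t|_{A_1},t|_{A_2}\rangle}\ge1/20$ for all disjoint $A_1,A_2\subset A$ of size at least $s/4$.
- **(A2)** $(\widehat{[t,t']}-\delta)_+(\widehat{[t,t'']}-\delta)_+\le K_0^2(\widehat{\langle t',t''\rangle}+\delta)$ for all light $t',t''$ with disjoint supports.

The first test forces $t$ to be strong somewhere. The second prevents it from being strong in two distant places. Choose a maximal family $\mathcal P$ of admissible probes in which distinct members satisfy $\widehat{\langle t,t'\rangle}<c_1$.

**Stage 2: Locating nodes approximately.** Say that $t\in\mathcal P$ *serves* $v$ if
$$\hat h(v,t)\ge(c_3/K_3)\max_{t'\in\mathcal P}\hat h(v,t').$$
Form a graph $\Gamma$ on $[n]$ by joining nodes that are served by a common probe.

**Stage 3: Finding branches exactly.** For each $x$, let $W_x$ be the ball of radius $R$ around $x$ in $\Gamma$. Start from the partition of $[n]\setminus\{x\}$ into the components of $\Gamma-W_x$ and singletons.

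Consider every $v\ne x$, all components $U,U'$ of $\Gamma-W_x$, and all $t,t'\in\mathcal P$. Put $w=t|_{U\setminus\{v\}}$ and $w'=t'|_{U'\setminus\{v\}}$. Merge the parts containing $v$ and $U$ if
$$h(v,w)\,h(x,w')>h(v,w')\,h(x,w)\tag{2}$$
is certified at tolerance $\delta\sigma$. The resulting partition is $\Pi_x$.

**Inputs and running time.** The algorithm needs only $b,B,\alpha,\bar\alpha,\rho$ and $m$. Once the empirical covariances are computed, it runs in time $(n\log(2/\rho))^{O(s)}$. Probes of size $s$ save a factor of order $s^{1-4\eta}$ in samples, and the optimal rate uses $s\asymp\min(m,m_*)$.

## 6 Sample Complexity Results

**Theorem 2 (Sample Complexity Upper Bound).** *Under Assumptions 1–3, for $2\le m\le n/2$ and $0<\tau<1$, the family $\mathcal C_m$ can be recovered with probability at least $1-\tau$ from*
$$N\ge K\,\Phi(m)\log(n/\tau)$$
*samples. The constant $K$ does not depend on $k$.*

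For the lower bounds, the *homogeneous model* is the complete $b$-ary tree with all edge parameters equal to $\alpha$ and all $\rho_i=\rho$. Only the labelling of its nodes is unknown.

**Theorem 3 (Sample Complexity Lower Bound).** *Consider the homogeneous model with $b\alpha^4\ne1$ and $n\ge32$.*

*(a) Let $2\le m\le(n-1)/b$. Any estimator that recovers $\mathcal C_m$ with probability at least $1/2$ for every labelling needs $N\ge c\,\Phi(m)\log n$.*

*(b) Let the labelling be uniformly random. Every estimator $\hat S\subset[n]$ satisfies*
$$\mathbb E\max_S\left|\frac{|\hat S\cap S|}{n}-\frac{|\hat S|\,|S|}{n^2}\right|\le K\sqrt{\frac N{\Phi(\infty)}+\frac1n},$$
*where $S$ ranges over the clades of the children of the root.*

Part (a) is proved by exchanging two leaves. Part (b) shows that the exponent $\gamma$ is unchanged if we ask only for positive correlation with a top split. The proofs of Theorems 2 and 3 are in Appendices D and E.

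Two questions remain open. At $b\alpha^4=1$, our proof of (a) gives $c\rho^{-4}\log n/\log(2\min(m,\rho^{-4}))$, which is a logarithmic factor below Theorem 2. We also do not know whether the rates above the threshold can be attained in time polynomial in both $n$ and $1/\rho$.

## A Proof of Lemma 1

Put $\beta=b/(b-1)$ and $\kappa=1+\beta b^{1+\beta}$, so that $\kappa\ge b$.

**A well-spread set.** For $y\in\mathcal B$, we construct $D_y\subset S_y$ of size $s$ such that
$$|D_y\cap S_z|\le\kappa sb^{-j}\quad\text{whenever $z$ is $j$ generations below $y$.}\tag{3}$$
Give $y$ the quota $n_y=s$. A node $z$ with $n_z\ge1$ joins $D_y$ and divides $n_z-1$ among its children in proportion to their clade sizes. Each share is rounded up or down so that the total is preserved. For each child $c$ we have, inductively,
$$n_c\le|S_c|,\qquad n_c\le n_z-1,\qquad n_c\le n_z/b+1.$$
Hence $|D_y\cap S_z|=n_z\le sb^{-j}+\beta$. Since positive quotas strictly decrease, $n_z\ge1$ forces $j\le\log_bs+1+\beta$. In that range $\beta\le\beta b^{1+\beta}sb^{-j}$, which proves (3).

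By (3), a node $i\in D_y$ at depth $j$ below $y$ has $b^j\le\kappa s$. Thus $\sigma\le g_y(i)\le1$. We can therefore choose a probe $t^y$ with support $D_y$ and $1\le t^y_ig_y(i)<2$ there.

**Part (i).** If $z$ lies $j\ge1$ generations below its anchor, Assumption 3 gives
$$|S_z|\le sb^{1-j}\le\kappa sb^{-j}.\tag{4}$$
Taking $z=v$ gives $b^j\le\kappa s$, and (i) follows. For $v\in\mathcal B$ it is immediate.

**Parts (ii) and (iii).** In (ii), let $y=a(v)$ and let $A$ be the support of $t$. In (iii), let $A=D_y$. Let $j_i$ be the number of edges shared by the paths from $y$ to $v$ and from $y$ to $i$. Then
$$g_v(i)\le\alpha_{y,v}\,g_y(i)\,\alpha^{-2j_i}.$$
By (4) in the first case and (3) in the second, at most $\kappa sb^{-j}$ elements of $A$ have $j_i\ge j$. Therefore
$$\frac1s\sum_{i\in A}\alpha^{-4j_i}\le\kappa\sum_{j\ge0}(b\alpha^4)^{-j}=:\frac{K_0^2}4 .$$
Cauchy–Schwarz now gives (ii), and the bound $t^y_ig_y(i)<2$ gives (iii). ∎

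## B Concentration

Write $\|w\|_\Sigma^2=w^\top\Sigma w$.

**Lemma 2.** *For fixed $w,w'$ and $0<\epsilon\le1$, the inequality*
$$|w^\top(\hat\Sigma-\Sigma)w'|\le\epsilon\|w\|_\Sigma\|w'\|_\Sigma\tag{5}$$
*fails with probability at most $2e^{-cN\epsilon^2}$. It holds simultaneously for all $s$-sparse $w,w'$, except with probability at most $2(9n)^{2s}e^{-cN\epsilon^2}$.*

*Proof.* For a node $u$ with parent $p$, let $\xi_u=f(X_u)-\alpha_{p,u}f(X_p)$. At the root, let $\xi_u=f(X_u)$. Let $\zeta_i=Y_i-\rho_if(X_i)$. List the $\xi_u$ from the root down, followed by the $\zeta_i$. These are martingale differences bounded by $4$, and
$$w^\top Y=\sum_u\mu_u\xi_u+\sum_iw_i\zeta_i,\qquad\mu_u=\sum_{i\in S_u}w_ig_u(i).$$
By Azuma's inequality, $w^\top Y$ is sub-Gaussian with variance proxy $16(\|\mu\|^2+\|w\|^2)$. By orthogonality,
$$\|w\|_\Sigma^2\ge(1-\bar\alpha^2)\|\mu\|^2+\sum_i(1-\rho_i^2)w_i^2.$$
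Moreover, $\rho_uw_u=\mu_u-\sum_c\alpha_{u,c}\mu_c$, where the sum is over at most $B$ children. Hence $\sum_u\rho_u^2w_u^2\le2(B+1)\|\mu\|^2$, and the proxy is at most $K\|w\|_\Sigma^2$.

Bernstein's inequality for products of sub-Gaussian variables [22, Chapter 2] gives the first claim. For the second, take a $1/4$-net of size at most $9^s$ in the $\Sigma$-unit sphere of each $s$-dimensional coordinate subspace. Apply the first claim with $\epsilon/2$ to all pairs of net points [22, Section 4.4]. ∎

Now suppose $b\alpha^4>1$ and $s\le m_*$, so that $\theta:=s\sigma^2\le1$. Put $K_1=8+4K_0$. Note that restrictions of light probes are light.

**Lemma 3.** *If $N\ge Ks(\delta\theta)^{-2}\log(n/\tau)$, then with probability at least $1-\tau$:*

*(i) All ideal probes are light.*

*(ii) For all light $t,t'$, the Stage 1 estimates of $\langle t,t'\rangle$ and $[t,t']$ have error at most $\delta$.*

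*(iii) All estimates of $h$ used in Stages 2 and 3 have error at most $\delta\sigma$, provided $|\mathcal P|\le n$.*

*Proof.* Apply the uniform form of (5) to the first batch, with $\epsilon=\delta\theta/(2K_1)\le1/2$.

For $t=t^y$, Lemma 1(iii) bounds each row sum of $\mathrm{diag}(t)\Sigma\,\mathrm{diag}(t)$ by
$$t_v^2+st_v\rho_vG_t(v)\le4/\sigma^2+2K_0s\le K_1/(2\sigma^2).$$
Together with (5), this proves (i).

For light $t$, (5) gives $\|\mathrm{diag}(t)z\|_\Sigma^2\le2K_1\|z\|^2/\sigma^2$ for all $z$. Hence, for light $t,t'$,
$$\|\mathrm{diag}(t)(\hat C-C)\mathrm{diag}(t')\|_{\rm op}\le2K_1\epsilon/\sigma^2=\delta s.$$
Applying this to the indicator vectors of the supports proves (ii).

Each later stage estimates at most $2n^4$ values $h(v,t)$, where $t$ is light and determined by earlier batches. We have $\|e_v\|_\Sigma=1$ and $\|t/s\|_\Sigma^2\le2K_1/\theta$. Part (iii) follows from the fixed-vector form of (5), with $\epsilon^2=\delta^2\theta^2/(2K_1s)$, and a union bound. ∎

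## C Algorithm Details and Proof of Correctness

In C.1–C.3 we work on the event of Lemma 3. The numbered constants, $R$ and $L$ are defined in order, and none depends on $\delta$ or $s$. We then take $\delta$ small enough and require $s\ge s_0$, with $s_0$ large enough, for the finitely many inequalities below to hold.

We use three elementary facts. First, by (1), for every node $x$,
$$g_x(v)\cdot\frac1s\sum_{i\ne v}t_ig_x(i)\ \le\ h(v,t)\ \le\ \rho_vG_t(v).\tag{6}$$
The omitted term $t_vg_x(v)/s$ is at most $F_t(x)/\sqrt s$.

Second, probes with disjoint supports satisfy
$$\langle t,t'\rangle\ge G_t(x)G_{t'}(x),\tag{7}$$
with equality if every path between the supports passes through $x$.

Third, for $y\in\mathcal B$, Cauchy–Schwarz, Minkowski's inequality and Lemma 1(iii) give
$$\langle t^y,t\rangle\le[t^y,t]\le\frac1s\sum_it_i\rho_iF_{t^y}(i)\le K_0G_t(y).\tag{8}$$

### C.1 Stage 1

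**Lemma 4.** *Every ideal probe is admissible. Every admissible probe $t$ has a center $x_t\in\mathcal B$ such that*
$$G_t(x_t)\ge c_0,\qquad F_t(y)\le K_2(\alpha_{x_t,y}+\delta)\le2K_2\quad\text{for all }y\in\mathcal B.\tag{9}$$

*Proof.* For $t^y$, (7) shows that the true value in (A1) is at least $1/16$. Test (A2) follows from (8) and (7).

Now let $t$ be admissible with support $A$. Choose a node $x$ with $|A\cap S_x|\ge s/2$ such that no child of $x$ has this property. The set $\{x\}$ and the branches at $x$ cut $A$ into pieces of size at most $s/2$. We can group these pieces into two sets $A_1,A_2$ of size at least $s/4$. Indeed, either one piece is already that large, or we add pieces until their total first reaches $s/4$.

The equality case of (7) gives
$$G_t(x)^2\ge4\,G_{t|_{A_1}}(x)\,G_{t|_{A_2}}(x)\ge4(1/20-\delta)\ge1/9.$$
Put $x_t=a(x)$. Since $|S_x|\ge s/2$, (4) gives $\alpha_{x,x_t}\ge(2b)^{-\eta}$. By (1), $G_t(x_t)\ge c_0:=(2b)^{-\eta}/3$.

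Fix $y\in\mathcal B$. Restrict $t^{x_t}$ and $t^y$ to disjoint subsets of their supports, each of size $s/2$, and call the results $t'$ and $t''$. By (6),
$$[t,t']\ge F_t(x_t)/4\ge c_0/4,\qquad[t,t'']\ge F_t(y)/4.$$
By (8) and Lemma 1(iii), $\langle t',t''\rangle\le K_0^2\alpha_{x_t,y}$. Thus (A2) yields
$$(c_0-8\delta)(F_t(y)-8\delta)_+\le16K_0^2\,(K_0^2\alpha_{x_t,y}+2\delta).$$
For $8\delta\le c_0/2$, this proves (9) with $K_2=8+64K_0^4/c_0$. ∎

Put $c_1=c_0^2/2$ and $c_2=c_1/(2K_0)$.

**Lemma 5.** *We have $|\mathcal P|\le n$. For every $y\in\mathcal B$, some $p^y\in\mathcal P$ satisfies $G_{p^y}(y)\ge c_2$.*

*Proof.* If admissible probes $t,t'$ share a center, then (6) and (9) give
$$\langle t,t'\rangle\ge c_0(c_0-2K_2/\sqrt s)\ge c_1+\delta.$$
So the members of $\mathcal P$ have distinct centers.

If $t^y\in\mathcal P$, take $p^y=t^y$. Otherwise, maximality gives $t\in\mathcal P$ with $\langle t^y,t\rangle\ge c_1-\delta$, and (8) gives $G_t(y)\ge c_2$. ∎

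### C.2 Stage 2

Let $\Delta(v,v')$ be the number of edges between $a(v)$ and $a(v')$. Put $K_3=2K_0K_2+1$ and $c_3=\alpha c_2/2$.

**Lemma 6.** *There is an integer constant $R\ge2$ such that, for distinct $v,v'$,*
$$\Delta(v,v')\le1\ \Longrightarrow\ vv'\in\Gamma\ \Longrightarrow\ \Delta(v,v')\le R.$$
*In particular, $\Gamma$ contains every edge of $T^*$.*

*Proof.* Let $y=a(v)$ and $t\in\mathcal P$. By (6), (9) and Lemma 1(i)–(ii),
$$G_t(y)-\frac{2K_2}{\sqrt s}-\delta\ \le\ \frac{\hat h(v,t)}{g_y(v)}\ \le\ K_0K_2(\alpha_{x_t,y}+\delta)+\delta\ \le\ K_3 .$$
Suppose $y'\in\mathcal B$ is equal or adjacent to $y$. Then $G_{p^{y'}}(y)\ge\alpha c_2$, so the middle ratio is at least $c_3$ for $t=p^{y'}$. Hence $p^{y'}$ serves $v$. This proves the first implication.

If $t$ serves $v$, the ratio is at least $c_3^2/K_3$. For small $\delta$, this forces
$$\alpha_{x_t,y}\ge c_3^2/(2K_0K_2K_3).$$
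Since $\bar\alpha<1$, the distance from $x_t$ to $y$ is at most a constant $R/2$. This proves the second implication. ∎

### C.3 Stage 3

By Lemma 6,
$$\{v:\Delta(x,v)\le R\}\subset W_x\subset\{v:\Delta(x,v)\le R^2\}.\tag{10}$$
Fix an integer $L>R^2+1$ with $2K_2\bar\alpha^{L-R^2-1}\le c_2/4$. Call $x$ *high* if $|S_x|\ge B^Ls$.

**Lemma 7.** *If $x$ is high, then $\Pi_x$ is the partition into branches at $x$.*

*Proof.* **No merge crosses branches.** Suppose an edge $vv'$ of $\Gamma$ joins different branches at $x$. Since $x\in\mathcal B$, it lies on the path from $a(v)$ to $a(v')$. Thus $\Delta(x,v)\le R$, and so $v\in W_x$. Each component $U$ of $\Gamma-W_x$ therefore lies in a single branch.

In (2), both $w$ and $w'$ vanish at $v$ and $x$. Hence
$$h(x,w)=\rho_xG_w(x),\qquad h(x,w')=\rho_xG_{w'}(x),\qquad h(v,w')\ge g_x(v)G_{w'}(x).$$
If $v$ lies outside the branch of $U$, then $h(v,w)=g_x(v)G_w(x)$. In that case (2) is false, so it is not certified.

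**Every branch contains a strong probe.** Since $s>b/(b-1)$, every backbone node has at least two children. Each branch $V$ at $x$ therefore contains a backbone node $y$ at distance $L$ from $x$. In a child branch, descend $L$ steps. In the parent branch, move to a sibling of $x$ and descend $L-2$ steps. Assumption 3 keeps these paths in $\mathcal B$.

Let $z$ be the node on this path at distance $R^2+1$ from $x$. Then $y\in S_z\subset V$, and (10) shows that $S_z$ is disjoint from $W_x$. So $S_z$ lies in one component $U_V$ of $\Gamma-W_x$.

For any $v$, put $w_V=p^y|_{U_V\setminus\{v\}}$. Paths from $y$ to nodes outside $S_z$ pass through $z$, so
$$G_{w_V}(y)\ge G_{p^y}(y)-\alpha_{y,z}G_{p^y}(z)-2K_2/\sqrt s\ge c_2/2 .$$
Consequently, $G_{w_V}(x)\ge\alpha^Lc_2/2$.

**Every branch is fully merged.** Let $v\in V$ satisfy $\Delta(x,v)\le R^2+R$. Choose another branch $V'$, and consider (2) with $w=w_V$ and $w'=w_{V'}$. Any two paths from $x$ into $V$ share their first edge. Therefore
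$$h(v,w)\ge\bar\alpha^{-2}g_x(v)G_w(x),\qquad h(v,w')=g_x(v)G_{w'}(x).$$
The left side of (2) is thus at least $\bar\alpha^{-2}$ times the right side. Lemma 1(i) gives $g_x(v)\ge\sigma\alpha^{R^2+R}$, so all four factors are at least $\sigma\alpha^{R^2+R+L}c_2/2$. For small $\delta$, (2) is certified, and $v$ is merged with $U_V$.

This applies to every node of $W_x\cap V$. It also applies to a node of each component of $\Gamma-W_x$ in $V$, because $\Gamma$ is connected and each such component has a node adjacent to $W_x$. Hence $V$ is a single part. ∎

**Lemma 8.** *If $B^{L+R^2}s\le m\le n/2$, the algorithm outputs $\mathcal C_m$.*

*Proof.* Suppose both sides of an edge have at least $m$ nodes. Then both endpoints are high. By Lemma 7, the high nodes contribute exactly $\mathcal C_m$ to the output.

If $x$ is not high, then $|S_{a(x)}|<B^Ls$. The ancestor $z$ that lies $R^2$ steps above $a(x)$ therefore exists and has $|S_z|<m$. The complement of $S_z$ is connected, and by (10) it is disjoint from $W_x$. So one part of $\Pi_x$ has more than $n-m$ nodes, and every other part has fewer than $m$. Thus $x$ contributes nothing. ∎

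### C.4 The algorithm without probes

**Lemma 9.** *For every tree satisfying Assumptions 1 and 2, $K\rho^{-4}\log(n/\tau)$ samples suffice to recover $\mathcal C_2$ with probability at least $1-\tau$.*

*Proof.* By Hoeffding's inequality, we may assume that all $\hat C_{ij}$ have error at most $\delta\rho^2\le\delta\rho_i\rho_j$. To form $\Pi_x$, start from singletons. Merge $v$ and $i$ whenever, for some fourth node $j$, the inequality $C_{vi}C_{xj}>C_{vj}C_{xi}$ is certified at tolerance $\delta\rho^2$. Dividing by $\rho_v\rho_i\rho_x\rho_j$ turns this inequality into
$$\alpha_{v,i}\,\alpha_{x,j}>\alpha_{v,j}\,\alpha_{x,i},\tag{11}$$
with error and tolerance at most $\delta$ in each factor.

Suppose $x$ has degree at least two. By (1), (11) fails when $v$ and $i$ lie in different branches. If $vi$ is an edge within a branch, let $j$ be a neighbor of $x$ in another branch. Then (11) holds with a gap of at least $\alpha^2(1-\bar\alpha^2)$, and it is certified for small $\delta$. So $\Pi_x$ consists of the branches at $x$.

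Suppose instead that $x$ has a single neighbor $p$. Then (11) fails whenever $p$ lies on the path from $v$ to $i$. For every edge $vi$ avoiding $p$, it holds with $j=p$ and the same gap. So $\Pi_x$ consists of $\{p\}$ and branches at $p$.

The parts whose size lies in $[2,n-2]$ are therefore exactly $\mathcal C_2$. ∎

## D Sample Complexity Upper Bound

If $b\alpha^4\le1$, Theorem 2 follows from Lemma 9. Otherwise, let $s$ be the largest even integer at most $\min(mB^{-L-R^2},m_*)$.

If $s<s_0$, then $\min(m,m_*)$ is bounded by a constant, and Lemma 9 again suffices. If $s\ge s_0$, then $s\asymp\min(m,m_*)$ and
$$s/\theta^2=\kappa^{4\eta}\rho^{-4}s^{4\eta-1}\le K\Phi(m).$$
Lemmas 3 and 8 complete the proof. ∎

## E Sample Complexity Lower Bound

### E.1 Preliminaries

We work in the homogeneous model. Leaves have height $0$. If $b\alpha^4\ge1$, put $\Lambda=b\alpha^2$. Otherwise, fix any $\Lambda$ with
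$$\max(1,b\alpha^2)<\Lambda<\min(b,\alpha^{-2}).$$
In both cases $1<\Lambda<b$ and $\Lambda\ge b\alpha^2$.

For a uniform symbol $X$ and an observation $Z$, let $\pi$ be the posterior of $X$ given $Z$. Put
$$\varepsilon=k\pi-1,\qquad\chi(X;Z)=\mathbb E\operatorname{avg}_a\varepsilon(a)^2,$$
where the average is over the $k$ symbols. Then $I(X;Z)\le\chi(X;Z)\le k-1$. Let $\chi_j=\chi(X_u;X'_{S_u})$ for a node $u$ of height $j$.

The next bound uses a second-order expansion of the kind found in [9, 20].

**Lemma 10.** $\chi_j\le K\min(1,\rho^2\Lambda^j)$.

*Proof.* Let $Z_1,Z_2$ be conditionally independent given $X$. Write $\ell_i=1+\varepsilon_i$ and $x_i=\chi(X;Z_i)$, and suppose $\ell_2\ge1-\alpha$. We claim that
$$\chi(X;Z_1,Z_2)\le x_1+x_2+Kx_1x_2.\tag{12}$$
Let $\mathbb E_\otimes$ denote expectation under the product of the marginals of $Z_1$ and $Z_2$. Put $\omega=\operatorname{avg}\varepsilon_1\varepsilon_2$ and $Q=\operatorname{avg}\ell_1^2\ell_2^2\le k^4$. The joint law has density $1+\omega=\operatorname{avg}\ell_1\ell_2\ge1-\alpha$ with respect to this product. Bayes' rule gives
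$$1+\chi(X;Z_1,Z_2)=\mathbb E_\otimes\frac Q{1+\omega}=\mathbb E_\otimes Q-\mathbb E_\otimes[Q\omega]+\mathbb E_\otimes\frac{Q\omega^2}{1+\omega}.$$
The first term is at most $1+x_1+x_2+kx_1x_2$. The third is at most $Kx_1x_2$, by Cauchy–Schwarz. Since $\mathbb E\varepsilon_i=0$,
$$\mathbb E_\otimes[Q\omega]=\operatorname{avg}_{a,a'}\prod_{i=1}^2\mathbb E\big[(\ell_i(a)^2-1)\,\varepsilon_i(a')\big].$$
This has absolute value at most $Kx_1x_2$, because $|\ell_i^2-1|\le(k+1)|\varepsilon_i|$. This proves (12).

A node's own observation has $\chi=(k-1)\rho^2$. Passing from a child to its parent multiplies $\varepsilon$ by $\alpha$. So each child's clade contributes $\alpha^2\chi_j$ and has $\ell\ge1-\alpha$. Applying (12) once for each child gives
$$\chi_{j+1}\le\Lambda\chi_j+K\rho^2+K\chi_j^2.$$
Put $z_j=\chi_j+K\rho^2/(\Lambda-1)$. Then $z_{j+1}\le\Lambda z_j+Kz_j^2$, so $1/z_{j+1}\ge1/(\Lambda z_j)-K$. Iterating,
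$$1/z_j\ge1/(\Lambda^jz_0)-K'.$$
Hence $z_j\le2\Lambda^jz_0$ whenever $\Lambda^jz_0\le1/(2K')$. In the remaining case we use $\chi_j\le k-1$. Since $z_0$ is a constant multiple of $\rho^2$, the lemma follows. ∎

**Lemma 11.** *Let $v=u_0$ have height $d$ and successive ancestors $u_1,u_2,\dots$. Let $Z_0$ be either trivial or $X_{u_{r+1}}$. Let $\bar\pi$ be the law of $X_v$ given $Z_0$, and let $\pi$ be its law given $Z_0$ and the observations in $S_{u_r}\setminus S_v$. Then*
$$\rho^2\,\mathbb E\|\pi-\bar\pi\|_2^2\le K\Lambda^dJ_r,\qquad\text{where }J_r=\rho^2\sum_{j=1}^r\alpha^{2j}\min(1,\rho^2\Lambda^j).$$

*Proof.* Let $Z_j$ be the observations in $S_{u_j}\setminus S_{u_{j-1}}$. After $Z_0$, reveal $Z_r,Z_{r-1},\dots,Z_1$ in turn. The posteriors of $X_v$ form a martingale, so their increments are orthogonal.

Just before and just after $Z_j$ is revealed, the data are independent of $X_v$ given $X_{u_j}$. The increment for $X_v$ is therefore $\alpha^j$ times the increment of the posterior of $X_{u_j}$. By Pinsker's inequality, the latter has mean squared norm at most
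$$2I(X_{u_j};Z_j\mid\text{earlier data})\le2I(X_{u_j};Z_j)\le2\chi_{d+j}.$$
The first inequality holds because $Z_j$ is independent of the earlier data given $X_{u_j}$. Now sum over $j$ and apply Lemma 10. ∎

If $b\alpha^4<1$, then $\Lambda\alpha^2<1$ and $J_\infty\le K\rho^4$. If $b\alpha^4\ge1$, the $j$th term of $J_r$ is
$$\min\{\rho^4(b^j)^{1-4\eta},\ \rho^2(b^j)^{-2\eta}\}.$$
For $\eta<1/4$, this is the minimum of an increasing and a decreasing geometric sequence, and they cross at $b^j=m_*$. Hence
$$J_r\le K/\Phi(b^r)\qquad\text{whenever }b\alpha^4\ne1.\tag{13}$$
For $\eta=1/4$, the same sum is at most $K\rho^4\log(2\min(b^r,\rho^{-4}))$. Using this in place of (13) gives the critical bound stated in Section 6.

### E.2 Lower bound for exact recovery

**Family of distributions.** Let $r\ge1$ be the least height whose clades have at least $m$ nodes. Then $b^r\le bm$, and $r$ is less than the height of the root.

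Fix a labelling. Consider all labellings obtained from it by exchanging two leaves $v,v'$ whose lowest common ancestor $u$ has height $r+1$. There are at least $n/4$ of them. They have distinct families $\mathcal C_m$. Indeed, the smallest members of $\mathcal C_m$ are the clades of height $r$, and each is identified by its top node, which has not moved.

**KL divergence.** Revealing $X_u$ can only increase the divergence between an exchanged model and the original one. Let $Z$ consist of $X_u$ and all observations except $X_v'$ and $X_{v'}'$. Its law is the same in both models.

Given $Z$, the two remaining observations are independent, with laws $p$ and $p'$ that the exchange interchanges. Since $v$ and $v'$ are leaves, all entries of $p$ and $p'$ are at least $(1-\alpha)/k$. The divergence is therefore at most
$$\mathbb E\sum_a(p_a-p_a')\log\frac{p_a}{p_a'}\le\frac k{1-\alpha}\,\mathbb E\|p-p'\|_2^2 .$$
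Here $p-p'=\rho(\pi-\pi')$, where $\pi$ and $\pi'$ are the posteriors of $X_v$ and $X_{v'}$. Given $X_u$ alone, these two variables have the same law $\bar\pi$. Lemma 11 and (13) thus bound the divergence by $KJ_r\le K'/\Phi(m)$.

By Fano's inequality, success probability at least $1/2$ requires
$$NK'/\Phi(m)+\log2\ge\tfrac12\log(n/4).$$
Since $n\ge32$, this proves Theorem 3(a). ∎

### E.3 Lower bound for beating chance

Let $P$ be the law of one noisy sample, and let $P_0$ be the uniform product law. Order the nodes by depth, so that all nodes preceding $v$ lie outside $S_v$. The chain rule gives
$$D(P\|P_0)\le\sum_vI\big(X_v';X'_{[n]\setminus S_v}\big).$$
The summand for $v$ is at most $k\rho^2\,\mathbb E\|\pi-1/k\|_2^2$, where $\pi$ is the posterior of $X_v$. Apply Lemma 11 with $u_r$ the root and $Z_0$ trivial. There are at most $nb^{-d}$ nodes of height $d$, and $\Lambda<b$, so
$$D(P\|P_0)\le KnJ_\infty\sum_{d\ge0}(\Lambda/b)^d\le K'n/\Phi(\infty).$$
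The mutual information $\mathcal I$ between the labelling and the $N$ samples is therefore at most $K'Nn/\Phi(\infty)$.

We finish with the change of measure used in [23]. Put
$$M=\max_S\big||\hat S\cap S|-|\hat S||S|/n\big|.$$
If the labelling were independent of $\hat S$, Hoeffding's bound for sampling without replacement [8] would give $\mathbb Ee^{\lambda M}\le2b\,e^{\lambda^2n/8}$ for every $\lambda>0$. The Donsker–Varadhan inequality then gives, under the true joint law,
$$\lambda\,\mathbb EM\le\mathcal I+\log(2b)+\lambda^2n/8 .$$
Optimizing over $\lambda$ yields $\mathbb EM\le\sqrt{n(\mathcal I+\log 2b)/2}$. Dividing by $n$ proves Theorem 3(b). ∎
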